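# A Littlewood–Paley theorem for denoising with even, doubling nonlinear Dirichlet forms

Claude

*Autonomous unpublished manuscript*

## Summary

A noisy image $b\in L^2(\mu)$ is commonly restored by solving one of the problems

$$(P_{1,\tau})\quad \operatorname*{argmin}_u\big\{\tfrac12\|u-b\|_2^2\ \text{ s.t. }\Psi(u)\le\tau\big\},\qquad (P_{2,\lambda})\quad \operatorname*{argmin}_u\big\{\tfrac12\|u-b\|_2^2+\lambda\Psi(u)\big\}.$$

While $\lambda$ falls from $\infty$ to $0$, the solver $u_\lambda$ of $(P_{2,\lambda})$ travels from a trivial image $\Pi b$ to the data $b$. This raises two questions:

1. Do the pieces of this curve measure the size of the image?
2. Can the pieces be reweighted without amplifying the image?

We answer both in the affirmative in $L^p$, $1<p<\infty$, for every densely defined nonlinear Dirichlet form $\Psi$ which is even and fulfills $\Psi(2u)\le 2^Q\Psi(u)$. Choose one parameter $\lambda_k$ from each dyadic interval and put $d_k=u_{\lambda_k}-u_{\lambda_{k-1}}$. If $b-\Pi b\in L^p$, then

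$$\Big\|\Big(\sum_k d_k^2\Big)^{1/2}\Big\|_p\asymp\|b-\Pi b\|_p .$$

Moreover, $\sum_k d_k$ converges unconditionally, and a maximal inequality and a multiplier theorem hold. The constants depend only on $p$ and $Q$.

For quadratic $\Psi$ this is the resolvent form of Stein's Littlewood–Paley theory of symmetric Markov semigroups. The theorem also covers $q$-Dirichlet energies, bounded variable exponents, Huber regularizers and their nonlocal versions. Its proof needs neither homogeneity nor an integral representation of $\Psi$.

## 1 Introduction and overview

### 1.1 Definitions and conventions

Throughout, $(V,\mu)$ is a $\sigma$-finite measure space, functions are real valued, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2=L^2(\mu)$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

Let $\mathcal T$ be the set of nondecreasing, $1$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. For $s\ge0$ it contains the **truncation** $T_s(t)=(t\wedge s)\vee(-s)$ and the **soft thresholding** $\sigma_s(t)=t-T_s(t)$.

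**Definition 1.1.** Let $\Psi:L^2\to[0,\infty]$ be convex and lower semicontinuous, with $\Psi(0)=0$ and dense effective domain. We call $\Psi$ a **nonlinear Dirichlet form** iff

$$\Psi\big(u-\varphi(u-v)\big)+\Psi\big(v+\varphi(u-v)\big)\le\Psi(u)+\Psi(v)\tag{D}$$

for all $u,v\in L^2$ and $\varphi\in\mathcal T$. We call it **admissible with exponent** $Q\ge1$ iff in addition

$$\Psi(-u)=\Psi(u)\quad\text{and}\quad\Psi(2u)\le2^Q\Psi(u)\qquad\text{for all }u\in L^2 .$$

Condition (D) goes back to Bénilan and Picard [3]. For nonlinear Dirichlet forms see also Cipriani and Grillo [9].

For admissible $\Psi$ the set $\{\Psi=0\}$ is a closed subspace. It is the periods space of $\Psi$ in the terminology of [7], see Detail 2. We denote the orthogonal projection onto it by $\Pi$.

The notation $A\lesssim B$ means $A\le CB$ with a constant $C$ depending only on $p$ and $Q$.

### 1.2 Motivation from image processing

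Ciak [7], extending joint work with Shafei and Steidl [8], studied the solver sets of constrained and penalized problems as curves. For seminorms on $\mathbb R^n$ and a large class of data terms he showed that the two curves agree up to a parameter change and never pause between their end points. We ask what the successive movements of the curve say about the data.

These movements are used to separate and filter the scales of an image, cf. Gilboa, Moeller and Burger [12] and the related hierarchical scheme of Tadmor, Nezzar and Vese [16]. Energy identities are known for such decompositions, while orthogonality is named as an open issue in [12]. Bungert, Burger, Chambolle and Novaga [5] obtained orthogonality when the decomposition consists of nonlinear eigenvectors. These results concern $L^2$ and one-homogeneous regularizers. For total variation on graphs, Kirisits, Scherzer and Setterqvist [13] proved a minimality property of each single solver which holds in all $L^p$ norms.

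In the linear case much more is known. For a classical Dirichlet form with generator $A$ one has $u_\lambda=(I+\lambda A)^{-1}b$. Square function and multiplier estimates in $L^p$ then come from the work of Stein [15] and Cowling [10], see also [11]. That theory rests on the spectral theorem, dilations, duality and interpolation of linear operators. These tools do not apply to the nonquadratic regularizers in the next example.

**Example 1.2.** The following functionals are admissible whenever their domain is dense, see Detail 1.

1. Every classical symmetric Dirichlet form, with $Q=2$.
2. The lower semicontinuous envelope of $\int_V\Theta(x,\nabla u)\,dx$, initially defined for locally Lipschitz $u\in L^2$ on an open set $V\subseteq\mathbb R^n$. Here $\Theta(x,\cdot)\ge0$ is convex and even, $\Theta(x,0)=0$, and $\Theta(x,2\xi)\le2^Q\Theta(x,\xi)$. Instances are $|\xi|^{q(x)}$ with $1\le q(x)\le Q$, the Huber function, $\sqrt{1+|\xi|^2}-1$, and $|\xi|+a(x)|\xi|^2$ with $a\ge0$.
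3. The nonlocal energies $\iint\Theta(x,y,u(x)-u(y))\,d\mu(x)\,d\mu(y)$ with $\Theta$ of the same kind. They include energies on arbitrary weighted graphs and fractional Sobolev energies.

### 1.3 Contributions

**Theorem 1.3.** *Let $\Psi$ be admissible with exponent $Q$ and let $1<p<\infty$. Let $b\in L^2$ be such that $f:=b-\Pi b\in L^p$. For $k\in\mathbb Z$ choose any $\lambda_k\in[2^{-k},2^{1-k}]$ and set $d_k:=u_{\lambda_k}-u_{\lambda_{k-1}}$. With a constant $C=C(p,Q)$ the following holds true.*

*i) For every finitely supported sequence of numbers $\varepsilon_k\in[-1,1]$,*
$$\Big\|\sup_n\Big|\sum_{k\le n}\varepsilon_kd_k\Big|\,\Big\|_p\le C\|f\|_p .$$

*ii) The square function $S:=(\sum_kd_k^2)^{1/2}$ fulfills*
$$C^{-1}\|f\|_p\le\|S\|_p\le C\|f\|_p .$$

**Corollary 1.4.** *Let the assumptions of Theorem 1.3 be fulfilled.*

*i) The series $\sum_kd_k$ converges unconditionally to $f$ in $L^p$.*

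*ii) Let $m\in C^1(0,\infty)$ satisfy $|m|\le1$ and $\int_{2^{-k}}^{2^{1-k}}|m'|\le1$ for all $k$. Then*
$$\Big\|\int_{2^{-n}}^{2^n}m(\lambda)\,du_\lambda\Big\|_p\le3C\|f\|_p\qquad\text{for all }n\in\mathbb N .$$

As far as we know, Theorem 1.3 is new already for $\Psi(u)=\int|\nabla u|^q$ with $1<q<\infty$ and $q\neq2$. Before turning to the proof we comment on its assumptions.

**Remark 1.5.** The first three statements are verified in Detail 4.

1. Without the doubling condition, the lower bound in ii) can fail for every $p$.
2. Without (D), part i) fails for every $p\ne2$, even for quadratic $\Psi$.
3. The theorem contains Burkholder's inequality for martingale transforms on finite probability spaces as a limiting case. Hence $C$ cannot stay bounded as $p\to1$ or $p\to\infty$.
4. Since $u_\lambda$ solves $(P_{1,\tau})$ for $\tau=\Psi(u_\lambda)$, the theorem also describes the constrained solvers at the levels $\tau_k=\Psi(u_{\lambda_k})$. We make no claim for arbitrary levels, for other data terms, or for gradient flows. The forward difference discretization of isotropic total variation is not of the type in Example 1.2 and is not treated either.

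### 1.4 Overview

We estimate distribution functions level by level, as in Burkholder's approach to martingales [6]. Martingale differences are orthogonal to functions of the past. Our substitute is the inequality in Lemma 2.2 i), which bounds the pairing of $d_k$ with a test function by energies localized to a given level.

Section 2 provides this inequality and settles $p=2$. Section 3 treats $p>2$, where the energy is localized by soft thresholding with a variable threshold. Section 4 treats $p<2$, where a test function is distributed over finer and finer scales. Section 5 proves the corollary. Some short verifications are collected in the Appendix.

## 2 Assisting theory

From now on $\Psi$ is admissible. By Detail 2 we may assume $b=f$. We abbreviate $u_k:=u_{\lambda_k}$ and $r_k:=f-u_k$. Then

$$r_k\in\lambda_k\partial\Psi(u_k),\qquad d_k=r_{k-1}-r_k .$$

In $L^2$ we have $u_k\to0$ as $k\to-\infty$ and $u_k\to f$ as $k\to\infty$. We fix the numbers $\varepsilon_k$ and set

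$$w_k:=\sum_{j\le k}\varepsilon_jd_j,\qquad W_k:=\max_{j\le k}|w_j|,\qquad U_k:=\sup_{j\le k}|u_j| .$$

The index $\infty$ denotes the supremum of a nondecreasing sequence. Note that $w_k=\sum_{j\le k}c_{kj}u_j$ is a finite sum with $|c_{kj}|\le2$.

The upper bound in Theorem 1.3 ii) follows from part i) by Khintchine's inequality and monotone convergence. So it suffices to prove

$$\|W_\infty\|_p\lesssim\|f\|_p\qquad\text{and}\qquad\|f\|_p\lesssim\|S\|_p .\tag{2.1}$$

### 2.1 Operations that preserve energy bounds

The **energy** of a sequence $v=(v_k)_{k\in\mathbb Z}$ in $L^2$ is

$$\mathcal E(v):=\sum_k2^{-k}\Psi(v_k).$$

Sequences defined on a smaller index set are extended by zero. Delaying a sequence lowers its energy, since $\mathcal E(v_{\cdot-N})=2^{-N}\mathcal E(v)$. We will often use the numbers

$$\theta_N:=2^{-N/(Q+1)},\qquad\text{which fulfill}\qquad\theta_N^{-Q}\,2^{-N}=\theta_N .$$

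**Lemma 2.1.**

*i) We have $\Psi(tv)\le|t|\Psi(v)$ for $|t|\le1$ and $\Psi(tv)\le(2|t|)^Q\Psi(v)$ for $|t|\ge1$. Finite sums fulfill $\Psi(\sum_{\ell\ge0}v_\ell)\lesssim\sum_\ell(1+\ell)^{2Q}\Psi(v_\ell)$.*

*ii) We have $\Psi(v\vee v')+\Psi(v\wedge v')\le\Psi(v)+\Psi(v')$, and $\Psi(\varphi(v))\le\Psi(v)$ for $\varphi\in\mathcal T$.*

*iii) If $F$ is $1$-Lipschitz and $F(0)=0$, then $\Psi(F(v))\lesssim\Psi(v)$. If $|v|,|v'|\le4s$, then $\Psi(vv'/s)\lesssim\Psi(v)+\Psi(v')$.*

*iv) Let each $v'_k$ be a finite linear combination of the $v_j$, $j\le k$, with coefficients bounded by an absolute constant. Then $\mathcal E(v')\lesssim\mathcal E(v)$. The same holds if each $v_k'\in L^2$ is the supremum of some of the $|v_j|$, $j\le k$.*

*Proof.* i) The first two bounds come from convexity and repeated doubling. The weights $a_\ell=\frac12(1+\ell)^{-2}$ have sum less than one, so $\Psi(\sum v_\ell)\le\sum a_\ell\Psi(v_\ell/a_\ell)$. This gives the third bound.

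ii) Use (D) once with $\varphi(t)=t_+$ and once with the second function equal to zero.

iii) The function $F$ is a difference of two members of $\mathcal T$. For the product write $4vv'=(v+v')^2-(v-v')^2$ and note that $t^2/s$ is $16$-Lipschitz on $[-8s,8s]$.

iv) In both cases $\Psi(v'_k)\lesssim\sum_{j\le k}(1+k-j)^{2Q}\Psi(v_j)$. For the supremum this follows from ii) and lower semicontinuity. Multiply by $2^{-k}$ and sum. ∎

### 2.2 A useful inequality for subgradients

Part ii) of the next lemma is a global estimate. Parts iii) and iv) are its localizations for $p<2$ and $p>2$, respectively.

**Lemma 2.2.** *Let $z\in\partial\Psi(u)$, $\eta\in\operatorname{dom}\Psi$ and $0<\theta\le1$.*

*i) For $v\in\operatorname{dom}\Psi$ and $\varphi\in\mathcal T$,*
$$\langle z,\varphi(u-v)\rangle\ge\Psi\big(v+\varphi(u-v)\big)-\Psi(v).$$
*In particular $\langle z,\varphi(u)\rangle\ge\Psi(\varphi(u))$.*

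*ii) We have $|\langle z,\eta\rangle|\lesssim\theta\Psi(u)+\theta^{-Q}\Psi(\eta)$.*

*iii) If $|\eta|\le s$ and $\eta=0$ on $\{|u|>s\}$, then $|\langle z,\eta\rangle|\le\langle z,T_{2s}u\rangle+\Psi(\eta)$.*

*iv) Let $h>0$ be a number, let $g\in\operatorname{dom}\Psi$ with $0\le g\le h$, and let*
$$y:=(u+g-h)_+-(-u+g-h)_+$$
*be the soft thresholding of $u$ with threshold $h-g$. Then*
$$\Psi(y)\le2^Q\big(\langle z,y\rangle+2\Psi(g)\big).$$
*If $\eta=0$ on $\{g<h\}$, then moreover*
$$|\langle z,\eta\rangle|\lesssim\theta\big(\Psi(y)+\Psi(g)\big)+\theta^{-Q}\Psi(\eta).$$

*Proof.* i) Insert the subgradient inequality $\Psi(u-\varphi(u-v))\ge\Psi(u)-\langle z,\varphi(u-v)\rangle$ into (D).

ii) We have $\pm\langle z,\eta\rangle\le\theta\,\Psi(u\pm\eta/\theta)$. Now apply Lemma 2.1 i).

iii) The assumptions give $\pm\eta=T_{2s}u-T_{2s}(u\mp\eta)$. By i), $\langle z,T_{2s}(u\mp\eta)\rangle\ge-\Psi(\eta)$.

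iv) Apply i) with $v=-g$ and $\varphi(t)=(t-h)_+$, and then with $v=g$ and $\varphi(t)=-(-t-h)_+$. With $y_\pm=(\pm u+g-h)_+$ this yields

$$\Psi(y_+-g)\le\langle z,y_+\rangle+\Psi(g),\qquad\Psi(g-y_-)\le-\langle z,y_-\rangle+\Psi(g).$$

The two arguments on the left add up to $y$, so the first claim follows.

For the second claim let first $\eta\ge0$. Since $|u-y|\le h-g$, the function $v=y-g-\eta$ fulfills $(u-v-h)_+=\eta$. Hence i) gives $\langle z,\eta\rangle\ge-\Psi(y-g-\eta)$. The same argument for $-z\in\partial\Psi(-u)$ gives $\langle z,\eta\rangle\le\Psi(-y-g-\eta)$. For general $\eta$ apply these two bounds to $\eta_+/\theta$ and $\eta_-/\theta$ and use Lemma 2.1. ∎

We also need a pathwise form of Doob's inequality, cf. [1]. Its proof is recalled in Detail 3.

**Lemma 2.3.** *Let $a_0,\dots,a_n\in\mathbb R$ and $m_k:=\max_{j\le k}(a_j)_+$. Then*
$$m_n^2\le4(a_n)_+^2-4\sum_{k=1}^nm_{k-1}(a_k-a_{k-1}).$$
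*If $a_0\le0$, then also $(a_n)_+^2\le2\sum_{k=1}^n(a_k)_+(a_k-a_{k-1})$.*

Let $s\ge0$. Applying both inequalities to $a_k=\pm w_k-s$ gives

$$\|(W_\infty-s)_+\|_2^2\le\sum_\pm\sum_k|\langle d_k,H_k^\pm\rangle|,\qquad H_k^\pm:=8(\pm w_k-s)_+-4\max_{j<k}(\pm w_j-s)_+ .\tag{2.2}$$

Here $H_k^\pm=0$ on $\{W_k\le s\}$, and $\mathcal E(H^\pm)\lesssim\mathcal E(\sigma_sw)$ by Lemma 2.1.

### 2.3 The exponent $p=2$

Here global estimates suffice. The interplay of small energy at coarse scales and small dual energy at fine scales is the one familiar from real interpolation [14].

**Proposition 2.4.** *We have $\mathcal E(u)+\|U_\infty\|_2^2+\|S\|_2^2\lesssim\|f\|_2^2$, and (2.1) holds for $p=2$.*

*Proof.* Let $e(\lambda)\in[0,\frac12\|f\|_2^2]$ be the minimal value of $(P_{2,\lambda})$. Using $u_k$ as a competitor for the parameter $\lambda_{k+2}\le\lambda_k/2$ shows $e(\lambda_k)-e(\lambda_{k+2})\ge\frac12\lambda_k\Psi(u_k)$. Summation gives $\mathcal E(u)\lesssim\|f\|_2^2$. By Lemma 2.2 ii), every sequence $\eta$ therefore fulfills

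$$\sum_k|\langle r_k,\eta_k\rangle|+\sum_k|\langle d_k,\eta_k\rangle|\lesssim\theta\|f\|_2^2+\theta^{-Q}\mathcal E(\eta),\qquad0<\theta\le1.\tag{2.3}$$

Take $\theta=1$. The choice $\eta=d$ bounds $\|S\|_2$, and (2.2) with $s=0$ bounds $\|W_\infty\|_2$. If $\varepsilon$ is the indicator of $(n_0,n]$, then $\max_{n_0\le k\le n}|u_k|\le|u_{n_0}|+W_\infty$. Letting $n_0\to-\infty$ and $n\to\infty$ bounds $\|U_\infty\|_2$.

Next let $s\ge0$ and $N\in\mathbb N$. Convexity gives $\frac12(\sigma_su_k)^2-\frac12(\sigma_su_{k-1})^2\le d_k\,\sigma_su_k$. Moreover $\sum_k|d_k||u_k-u_{k-N}|\le NS^2$. Hence

$$\tfrac12\|\sigma_sf\|_2^2\le\sum_k|\langle d_k,\sigma_su_{k-N}\rangle|+N\int_{\{U_\infty>s\}}S^2\,d\mu .\tag{2.4}$$

For $s=0$ the first sum is $\lesssim\theta_N\|f\|_2^2$, by (2.3) with $\theta=\theta_N$. Choosing $N$ large gives $\|f\|_2\lesssim\|S\|_2$. ∎

By (2.3), all series of pairings in the next two sections converge absolutely for each fixed level $s$. The energies occurring there are lower semicontinuous in $s$ and hence measurable.

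## 3 Exponents $p>2$

We first bound the energy of $u_k$ on sets where some other sequence is large. We then apply this bound to $U$ and finally to $W$. For $G\ge0$ and $0<R\le\infty$ write

$$I_R(G):=\int_0^Rs^{p-3}G(s)\,ds .$$

For $0<c\le1$ we have

$$I_R\big(G(c\,\cdot)\big)=c^{2-p}I_{cR}(G)\le c^{2-p}I_R(G).\tag{3.1}$$

If $G$ is bounded and $R<\infty$, then $I_R(G)$ is finite. This justifies all absorptions in this section.

### 3.1 Localization of the energy

Let $M=(M_k)$ be a nondecreasing sequence of nonnegative functions with $M_\infty\in L^2$ and $\mathcal E(M)<\infty$. Set

$$\Gamma_M(s):=\|(M_\infty-s)_+\|_2^2+\mathcal E\big((M-s)_+\big).$$

This function is bounded, and $\|M_\infty\|_p^p\lesssim I_\infty(\Gamma_M)$. We call $M$ a **majorant** iff in addition $M_k\ge|u_k|$ for all $k$. By Proposition 2.4 and Lemma 2.1, $U$ is a majorant.

For a majorant $M$ and $s>0$ let $g_k^s:=(M_k-s/2)_+\wedge(s/2)$. Let $y_k^s$ be the function $y$ of Lemma 2.2 iv) for $u=u_k$, $g=g_k^s$ and $h=s/2$. Then

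$$y_k^s=u_k\ \text{ on }\{M_k\ge s\},\qquad y_k^s=0\ \text{ on }\{M_k\le s/2\},\qquad|y_k^s-u_k|\le s/2 .\tag{3.2}$$

The **local energy** $\Lambda_M(s):=\mathcal E(y^s)+\mathcal E(g^s)$ is $\lesssim\mathcal E(u)+\mathcal E(M)$ and hence bounded. If $\eta_k=0$ on $\{M_k<s\}$ for all $k$, then Lemma 2.2 iv) gives

$$\sum_k|\langle r_k,\eta_k\rangle|\lesssim\theta\Lambda_M(s)+\theta^{-Q}\mathcal E(\eta),\qquad0<\theta\le1.\tag{3.3}$$

**Lemma 3.1.** *Every majorant fulfills $I_R(\Lambda_M)\lesssim I_R(\Gamma_M)$ for all $R$.*

*Proof.* We may assume $R<\infty$. Fix $s$ and drop it from the notation. By Lemma 2.2 iv),

$$2^{-Q}\mathcal E(y)\le\sum_k\langle u_{k+N}-u_k,y_k\rangle+\sum_k\langle r_{k+N},y_k\rangle+4\mathcal E(g).$$

We estimate the three terms in turn.

The function $t\mapsto\frac12(|t|+g_k-s/2)_+^2$ is convex. At $t=u_k$ it has the value $\frac12y_k^2$ and the derivative $y_k$. Since $g_k\le g_{k+N}$, it follows that

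$$\langle u_{k+N}-u_k,y_k\rangle\le\tfrac12\|y_{k+N}\|_2^2-\tfrac12\|y_k\|_2^2 .$$

Also $|y_k|\le M_\infty1_{\{M_\infty>s/2\}}\le2(M_\infty-s/4)_+$. So the first sum is at most $2N\Gamma_M(s/4)$.

By (3.2), $y_{k-N}$ vanishes on $\{M_k<s/2\}$. Thus (3.3) with $\theta=\theta_N$ shows that the second sum is $\lesssim\theta_N(\Lambda_M(s/2)+\Lambda_M(s))$.

Finally $\mathcal E(g)\le\Gamma_M(s/4)$, by Lemma 2.1 ii). Altogether

$$\Lambda_M(s)\lesssim N\,\Gamma_M(s/4)+\theta_N\big(\Lambda_M(s/2)+\Lambda_M(s)\big).$$

Apply $I_R$ and (3.1). For $N=N(p,Q)$ large enough the last term is absorbed. ∎

### 3.2 The maximal function of the solvers

**Lemma 3.2.** *We have $I_\infty(\Gamma_U)\lesssim\|f\|_p^p$. For every $N\in\mathbb N$, the function $K_N(s):=\sum_k|\langle r_{k+N},\sigma_su_k\rangle|$ fulfills $I_\infty(K_N)\lesssim\theta_N\|f\|_p^p$.*

*Proof.* Let $R<\infty$ and $A(s):=\mathcal E(\sigma_su)\le\mathcal E(u)$. Since $(U_k-s)_+=\sup_{j\le k}|\sigma_su_j|$, we have $\mathcal E((U-s)_+)\lesssim A(s)$.

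Apply the first inequality of Lemma 2.3 to $a_k=\pm u_k-s$ on a finite range $n_0\le k\le n$. The running maxima $m_k$ have energy $\lesssim A(s)$, and $m_{k-1}$ vanishes on $\{U_{k-1}\le s\}$. So (3.3) applies to the pairings of $m_{k-1}$ with both $r_{k-1}$ and $r_k$. Exhausting $\mathbb Z$, we obtain

$$\Gamma_U(s)\lesssim\|\sigma_sf\|_2^2+\theta\Lambda_U(s)+\theta^{-Q}A(s).$$

Lemma 3.1 and a small choice of $\theta$ now give

$$I_R(\Gamma_U)+I_R(\Lambda_U)\lesssim\|f\|_p^p+I_R(A).\tag{3.4}$$

On the other hand, Lemma 2.2 i) and the convexity of $\frac12\sigma_s^2$ give

$$A(s)\le\sum_k\langle r_k,\sigma_su_k\rangle\le\sum_k\langle u_{k+N}-u_k,\sigma_su_k\rangle+K_N(s)\le\tfrac N2\|\sigma_sf\|_2^2+K_N(s).$$

By (3.3) with $\theta=\theta_N$,

$$K_N(s)\lesssim\theta_N\big(\Lambda_U(s)+A(s)\big).\tag{3.5}$$

Together with (3.4) this yields $I_R(A)\lesssim N\|f\|_p^p+\theta_NI_R(A)$. One large value of $N$ shows $I_R(A)\lesssim\|f\|_p^p$. Both claims follow from (3.4) and (3.5) as $R\to\infty$. ∎

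### 3.3 Proof of Theorem 1.3 for $p>2$

*The lower bound.* Apply $I_\infty$ to (2.4). The first sum there is at most $K_{N-1}(s)+K_N(s)$. By Lemma 3.2 and Hölder's inequality,

$$\|f\|_p^p\lesssim\theta_N\|f\|_p^p+N\int U_\infty^{p-2}S^2\,d\mu\lesssim\theta_N\|f\|_p^p+N\|f\|_p^{p-2}\|S\|_p^2 .$$

A large $N$ gives $\|f\|_p\lesssim\|S\|_p$.

*The upper bound.* The function $w_k$ involves every earlier solver $u_{k-\ell}$, and each of them has to be localized to the set where $W_k$ is large. We use a separate majorant for each delay $\ell\ge0$. Put

$$\delta_\ell:=\delta\,2^{-\ell/p},\qquad M^\ell_j:=U_j\vee\delta_\ell W_{j+\ell},$$

where $\delta>0$ is so small that $\sum_\ell\delta_\ell\le1$. By Lemma 2.1, each $M^\ell$ is a majorant and

$$\Gamma_{M^\ell}(t)\le\Gamma_U(t)+2^\ell\delta_\ell\,\Gamma_W(t/\delta_\ell).\tag{3.6}$$

Fix $s>0$. Let $y_j^\ell$ be the localization of $u_j$ which belongs to $M^\ell$ and to the level $\delta_\ell s/2$. Set

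$$\widehat w_k:=\sum_{\ell\ge0}c_{k,k-\ell}\;y^\ell_{k-\ell}.$$

By (3.2) we have $\widehat w_k=w_k$ on $\{W_k\ge s/2\}$, and $|\widehat w_k-w_k|\le s/2$ everywhere. On $\{W_k<s/2\}$ both functions are therefore bounded by $s$. Hence $\sigma_sw_k=\sigma_s\widehat w_k$ on all of $V$, and Lemma 2.1 gives

$$\mathcal E(\sigma_sw)\le\mathcal E(\widehat w)\lesssim Y(s):=\sum_{\ell\ge0}(1+\ell)^{2Q}\,2^{-\ell}\,\Lambda_{M^\ell}(\delta_\ell s/2).$$

In particular $\mathcal E((W-s)_+)\lesssim Y(s)$.

Now consider (2.2). Wherever $H_k^\pm\neq0$ we have $W_k>s$, and thus $M^0_k\ge\delta_0s/2$ and $M^1_{k-1}\ge\delta_1s/2$. We apply (3.3) with $\theta=1$, using $M^0$ for the pairings with $r_k$ and $M^1$ for those with $r_{k-1}$. This gives $\|(W_\infty-s)_+\|_2^2\lesssim Y(s)$. Thus

$$\Gamma_W(s)\lesssim Y(s).$$

Let $R<\infty$. By Lemma 3.1, (3.1), (3.6) and Lemma 3.2,

$$I_R\big(\Lambda_{M^\ell}(\tfrac12\delta_\ell\,\cdot)\big)\lesssim I_R\big(\Gamma_{M^\ell}(\tfrac12\delta_\ell\,\cdot)\big)\lesssim\delta_\ell^{2-p}\|f\|_p^p+2^\ell\delta_\ell\,I_R(\Gamma_W).$$

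Summation over $\ell$ leads to

$$I_R(\Gamma_W)\lesssim\sum_{\ell\ge0}(1+\ell)^{2Q}\Big(\delta^{2-p}\,2^{-2\ell/p}\|f\|_p^p+\delta\,2^{-\ell/p}I_R(\Gamma_W)\Big)\lesssim\delta^{2-p}\|f\|_p^p+\delta\,I_R(\Gamma_W).$$

The constants do not depend on $\delta$. Choosing $\delta=\delta(p,Q)$ small and letting $R\to\infty$ gives $\|W_\infty\|_p^p\lesssim I_\infty(\Gamma_W)\lesssim\|f\|_p^p$. ∎

## 4 Exponents $1<p<2$

Now the low levels carry the large weights, so we work with truncations. Set

$$\Omega(s):=\sum_k\langle r_k,T_su_k\rangle,\qquad B_N(s):=\sum_k\|T_su_{k+N}-T_su_k\|_2^2 .$$

Both functions are bounded, by Proposition 2.4 and (2.3). Lemma 2.2 i) shows $\mathcal E(T_su)\le\Omega(s)$. It also shows that $\Omega$ is nondecreasing, because $T_{s'}-T_s\in\mathcal T$ for $s'\ge s$.

We say that a sequence $\eta$ in $L^2$ **lives below** $s$ iff $|\eta_k|\le s$ and $\eta_k=0$ on $\{|u_k|>s\}$ for all $k$. For such a sequence Lemma 2.2 iii) gives

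$$\sum_k|\langle r_k,\eta_k\rangle|\le\Omega(2s)+2\mathcal E(\eta).\tag{4.1}$$

For a fixed $a\ge0$ and $G\ge0$ write $J(G):=\int_a^\infty s^{p-3}G(s)\,ds$. Then $J(G(c\,\cdot))\le c^{2-p}J(G)$ for $c\ge1$. If $a>0$, then $J(G)$ is finite for bounded $G$.

### 4.1 Pairings with finer scales

A test function which lives where $u_k$ is small may meet regions where $u_{k+N}$ is large. So (4.1) cannot be used directly for its pairing with $r_{k+N}$. In the next proof we cut off the offending part, hand it to a still finer scale, and repeat.

**Lemma 4.1.** *For every $s>0$ let $\eta^s$ be a sequence which lives below $s$ and depends measurably on $s$. Then for $N\ge Q+1$,*
$$J\Big(\sum_k|\langle r_{k+N},\eta^s_k\rangle|\Big)\lesssim\theta_N^{\,p-1}\Big(J(\Omega)+J(B_N)+J\big(\mathcal E(\eta^s)\big)\Big).$$

*Proof.* Write $\theta=\theta_N\le\frac12$. For given $s$ and $k$ put

$$v_m:=u_{k+mN},\qquad s_m:=\theta^{-m}s,\qquad\chi_m:=(|v_m|/s_m-1)_+\wedge1 .$$

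Let $\eta_{k,0}:=\eta_k^s$. For $m\ge1$ let $\gamma_m:=s\min_{1\le l\le m}\chi_l$ and

$$\eta_{k,m}:=(\eta_k^s\wedge\gamma_m)\vee(-\gamma_m),\qquad\xi_{k,m}:=\eta_{k,m-1}-\eta_{k,m}.$$

Then $\eta_{k,m}=0$ on $\{|v_m|\le s_m\}$. Moreover $|\xi_{k,m}|\le s$, and $\xi_{k,m}=0$ on $\{|v_m|\ge2s_m\}$. Since $r_j\to0$ in $L^2$ as $j\to\infty$ and $|\eta_{k,m}|\le|\eta_k^s|$, telescoping gives

$$\langle r_{k+N},\eta_k^s\rangle=\sum_{m\ge1}\langle r_{k+mN},\xi_{k,m}\rangle+\sum_{m\ge1}\langle v_{m+1}-v_m,\eta_{k,m}\rangle.\tag{4.2}$$

*The first sum.* The function $s_l\chi_l$ is a $1$-Lipschitz function of $T_{2s_l}v_l$, and $\theta^{-m}s\chi_l=\theta^{-(m-l)}s_l\chi_l$. Lemma 2.1 therefore gives

$$\Psi(\theta^{-m}\xi_{k,m})\lesssim\theta^{-mQ}\Psi(\eta_k^s)+\sum_{l=1}^m\theta^{-(m-l)Q}\,\Psi(T_{2s_l}v_l).$$

For fixed $m$ consider the sequence whose entry at the index $k+mN$ is $\theta^{-m}\xi_{k,m}$. It lives below $2s_m$. Because $\theta^{-Q}2^{-N}\le1$, its energy is $\lesssim\mathcal E(\eta^s)+m\,\Omega(2s_m)$. By (4.1),

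$$\sum_k|\langle r_{k+mN},\xi_{k,m}\rangle|\lesssim\theta^m\big(m\,\Omega(4s_m)+\mathcal E(\eta^s)\big).$$

After applying $J$, the right-hand side becomes $\lesssim m\,\theta^{m(p-1)}\big(J(\Omega)+J(\mathcal E(\eta^s))\big)$.

*The second sum.* Put $\Delta:=\max_{0\le l\le m+1}|v_l-v_0|$, which does not depend on $s$. Let $s\ge a$. Where $\eta_{k,m}\ne0$ we have $|v_0|\le s$ and $|v_m|>s_m\ge2s$. There, $s\le2\theta^m\Delta$ and $\Delta\ge a\vee|v_0|$. Since $|(v_{m+1}-v_m)\eta_{k,m}|\le2s\Delta$, we get pointwise on $V$

$$J\big(|(v_{m+1}-v_m)\eta_{k,m}|\big)\lesssim\theta^{m(p-1)}\,\Delta^p\,1_{\{\Delta\ge a\vee|v_0|\}}.$$

On the set in this indicator we have $|v_l|\le2\Delta$ for $l\le m+1$. So for all $s\ge2\Delta$,

$$\sum_{l=0}^m(T_sv_{l+1}-T_sv_l)^2\ge\frac{\Delta^2}{m+1}.$$

Integrating over $s\ge2\Delta$ shows that $\Delta^p\lesssim m\,J\big(\sum_{l=0}^m(T_sv_{l+1}-T_sv_l)^2\big)$ on that set. We integrate over $V$ and sum over $k$ to obtain

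$$J\Big(\sum_k|\langle v_{m+1}-v_m,\eta_{k,m}\rangle|\Big)\lesssim m^2\theta^{m(p-1)}J(B_N).$$

The lemma now follows from (4.2), since $\sum_{m\ge1}m^2\theta^{m(p-1)}\lesssim\theta^{p-1}$. ∎

### 4.2 The energy inequality

We use the function $\zeta_s:=2T_{s/2}-T_s$. It is $1$-Lipschitz, equals $t$ for $|t|\le s/2$ and vanishes for $|t|\ge s$. Hence $\zeta_s=\zeta_s\circ T_s$, the sequence $\zeta_s(u)$ lives below $s$, and $\mathcal E(\zeta_s(u))\lesssim\Omega(s)$.

**Lemma 4.2.** *For $a=0$ we have $J(\Omega)+J(B_1)\lesssim\|f\|_p^p$.*

*Proof.* Let first $a>0$. The function $\Phi_s(t):=\int_0^tT_s$ is convex with a $1$-Lipschitz derivative. Thus $D_s(t,t'):=\Phi_s(t')-\Phi_s(t)-T_s(t)(t'-t)$ fulfills

$$\tfrac12(T_st'-T_st)^2\le D_s(t,t')\le\tfrac12(t'-t)^2 .$$

So $G(s):=\Omega(s)+\sum_k\int D_s(u_k,u_{k+N})\,d\mu$ is bounded, and $G\ge\Omega+\frac12B_N$. Using $u_{k+N}-u_k=r_k-r_{k+N}$ and telescoping, we find

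$$G(s)=N\int\Phi_s(f)\,d\mu+\sum_k\langle r_{k+N},T_su_k\rangle .$$

It follows that

$$2G(s)\le G(2s)+2N\int\Phi_s(f)\,d\mu+\sum_k|\langle r_{k+N},\zeta_{2s}(u_k)\rangle|.$$

Since $1<p<2$, we have $J(\Phi_s(t))\lesssim|t|^p$. Applying $J$ and Lemma 4.1 gives

$$(2-2^{2-p})\,J(G)\lesssim N\|f\|_p^p+\theta_N^{\,p-1}J(G).$$

The factor on the left is positive. So there is an $N_0=N_0(p,Q)$ such that $J(\Omega)+J(B_N)\lesssim\|f\|_p^p$ for $N\in\{N_0,N_0+1\}$. The triangle inequality gives $B_1\le2B_{N_0}+2B_{N_0+1}$. Now let $a\to0$. ∎

### 4.3 Proof of Theorem 1.3 for $1<p<2$

In this subsection $a=0$.

*The upper bound.* Fix $s>0$ and a range $n_0<k\le n$ which contains the support of $\varepsilon$. Define

$$X_k:=\max_{n_0\le j\le k}\big(|u_j|\vee|w_j|\big),\qquad\kappa_k:=(1-X_k/s)_+,\qquad q_k:=u_k^2+w_k^2,$$

and put $\tilde u_k:=T_{2s}u_k$ and $\tilde d_k:=\tilde u_k-\tilde u_{k-1}$.

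Suppose that $\kappa_k<\kappa_{k-1}$ at some point. Then $|u_{k-1}|<s$ and $X_k=|u_k|\vee|w_k|$ there. Hence $|d_k|\wedge s\le|\tilde d_k|$, and so $X_k\wedge s\le\sqrt{q_{k-1}}+|\tilde d_k|$. We compare $\int_0^{X_n\wedge s}t^2\,dt/s$ with an upper Riemann sum and then sum by parts:

$$\begin{aligned}\tfrac13s^2\,1_{\{X_n\ge s\}}&\le u_{n_0}^2+\sum_k(X_k\wedge s)^2(\kappa_{k-1}-\kappa_k)\\&\le u_{n_0}^2+2\sum_k\tilde d_k^{\,2}+2\sum_kq_{k-1}(\kappa_{k-1}-\kappa_k)\\&\le3u_{n_0}^2+2\sum_k\tilde d_k^{\,2}+2\sum_k\kappa_k(q_k-q_{k-1}).\end{aligned}$$

The terms of the last sum equal $H_kd_k$, where

$$H_k:=\kappa_k\big[u_k+u_{k-1}+\varepsilon_k(w_k+w_{k-1})\big].$$

Both $(H_k)_k$ and $(H_{k+1})_k$ live below $4s$.

To bound their energy, build $\tilde w$ and $\tilde X$ from $\tilde u$ in the same way as $w$ and $X$ from $u$. If $|u_j|<s$ for all $n_0\le j\le k$, nothing changes up to the index $k$. Otherwise both $X_k$ and $\tilde X_k$ are at least $s$. Therefore

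$$H_k=\Big(1-\frac{\tilde X_k\wedge s}{s}\Big)\,T_{4s}\big[\tilde u_k+\tilde u_{k-1}+\varepsilon_k(\tilde w_k+\tilde w_{k-1})\big].$$

Lemma 2.1 gives $\mathcal E(H)\lesssim\mathcal E(\tilde u)\le\Omega(2s)$. By (4.1), $\sum_k|\langle d_k,H_k\rangle|\lesssim\Omega(8s)$. We integrate the pointwise inequality over $V$, use $W_\infty\le X_n$, and let $n_0\to-\infty$. The result is

$$s^2\mu\{W_\infty\ge s\}\lesssim B_1(2s)+\Omega(8s).$$

Applying $J$ and Lemma 4.2 gives $\|W_\infty\|_p\lesssim\|f\|_p$.

*The lower bound.* Fix $s>0$ and $N\ge Q+2$. This time put

$$\tilde d_k:=T_su_k-T_su_{k-1},\qquad Z_k:=\sum_{j\le k}\tilde d_j^{\,2}/s,\qquad\kappa_k:=1-\frac{Z_k\wedge s}{s},\qquad\eta_k^s:=\kappa_k\,\zeta_s(u_k).$$

Note that $Z_k\wedge s\le S\in L^2$. Lemma 2.1, applied to finite partial sums, and lower semicontinuity give

$$\Psi(Z_k\wedge s)\lesssim\sum_{j\le k}(1+k-j)^{2Q}\,\Psi(\tilde d_j).$$

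Hence $\mathcal E(\eta^s)\lesssim\Omega(s)$. The sequence $\eta^s$ lives below $s$, and $B_N\le N^2B_1$. Lemma 4.1 for the delays $N-1$ and $N$, together with Lemma 4.2, yields

$$J\Big(\sum_k|\langle d_k,\eta^s_{k-N}\rangle|\Big)\lesssim N^2\theta_N^{\,p-1}\|f\|_p^p .\tag{4.3}$$

The function $F_s(t):=\int_0^t\zeta_s$ is comparable to $t^2\wedge s^2$. Since $\kappa_k$ is nonincreasing and $1-\kappa_k\le(S^2/s^2)\wedge1$, summation by parts gives

$$F_s(u_n)\le F_s(u_{n_0})+(S\wedge s)^2+\sum_{k=n_0+1}^n\kappa_{k-N}\big(F_s(u_k)-F_s(u_{k-1})\big).$$

Because $\zeta_s=\zeta_s\circ T_s$ is $1$-Lipschitz,

$$F_s(u_k)-F_s(u_{k-1})\le\zeta_s(u_{k-N})\,d_k+|d_k|\sum_{i=0}^{N-1}|\tilde d_{k-i}| .$$

If $\kappa_{k-N}>0$, then $\sum_{j\le k}\tilde d_j^{\,2}\le(1+4N)s^2$. So for each $i$,

$$\sum_k\kappa_{k-N}\,\tilde d_{k-i}^{\,2}\lesssim N(S\wedge s)^2 .$$

We use the Cauchy–Schwarz inequality, integrate over $V$, and let $n_0\to-\infty$ and $n\to\infty$. This gives

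$$\int F_s(f)\,d\mu\lesssim N^{3/2}\int S\,(S\wedge s)\,d\mu+\sum_k|\langle d_k,\eta_{k-N}^s\rangle| .$$

Applying $J$ and (4.3), we arrive at

$$\|f\|_p^p\lesssim N^{3/2}\|S\|_p^p+N^2\theta_N^{\,p-1}\|f\|_p^p .$$

As $\theta_N$ decays exponentially, a large $N$ gives $\|f\|_p\lesssim\|S\|_p$. Together with Proposition 2.4 and Section 3, this completes the proof of Theorem 1.3. ∎

## 5 Filtering along the solver curve

*Proof of Corollary 1.4.* i) By a theorem of Bessaga and Pełczyński [4], a series whose finite signed sums are uniformly bounded converges unconditionally in every Banach space containing no copy of $c_0$. This applies to the reflexive space $L^p$. The sum equals $f$, since the symmetric partial sums converge to $f$ in $L^2$.

ii) Let $\alpha_k=2^{-k}$. The curve $\lambda\mapsto u_\lambda$ is continuous in $L^2$, and integration by parts gives

$$\int_{\alpha_k}^{2\alpha_k}m\,du_\lambda=m(\alpha_k)(u_{2\alpha_k}-u_{\alpha_k})+\int_{\alpha_k}^{2\alpha_k}m'(t)\,(u_{2\alpha_k}-u_t)\,dt .$$

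By Theorem 1.3 i), any finite sum of the first terms has norm at most $C\|f\|_p$.

For the second terms put $\beta_k=\int_{\alpha_k}^{2\alpha_k}|m'|\le1$ and omit the indices with $\beta_k=0$. Choose independent random points $t_k\in[\alpha_k,2\alpha_k]$ with densities $|m'|/\beta_k$. The $k$-th second term is then the expectation of

$$\beta_k\operatorname{sign}m'(t_k)\,(u_{2\alpha_k}-u_{t_k}).$$

For all $k$ of one parity we may choose $\lambda_k=t_k$ and $\lambda_{k-1}=2\alpha_k$ simultaneously. By Theorem 1.3 i) and Minkowski's inequality, each parity contributes at most $C\|f\|_p$. ∎

## Appendix: Elaborated details

**Detail 1.** *The functionals of Example 1.2 fulfill (D).*

Let first $\Psi$ be a classical Dirichlet form with bilinear form $\mathcal B$, and put $x=u-v$. The right side of (D) minus the left side equals

$$2\mathcal B\big(\varphi(x),x-\varphi(x)\big)=\tfrac12\big(\Psi(x)-\Psi(2\varphi(x)-x)\big).$$

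This is nonnegative, since $2\varphi-\mathrm{id}$ is a normal contraction.

In the second example $\nabla\varphi(u-v)=t\,\nabla(u-v)$ almost everywhere, with some $t=t(x)\in[0,1]$. The two new gradients are $(1-t)\nabla u+t\nabla v$ and $t\nabla u+(1-t)\nabla v$, so convexity of $\Theta$ gives (D). The third example is handled in the same way, with differences in place of gradients. It is lower semicontinuous by Fatou's lemma.

Condition (D), evenness and doubling pass to lower semicontinuous envelopes, because all operations involved are continuous on $L^2$.

**Detail 2.** *Reduction to $b=f$.*

The set $\{\Psi=0\}$ is closed, convex, symmetric and stable under doubling. So it is a closed subspace. If $\Psi(v)=0$, then

$$\Psi(u+v)\le\liminf_{t\downarrow0}\Psi\big((1-t)u+t\,(v/t)\big)\le\Psi(u),$$

and the same argument with $-v$ gives equality. Thus replacing $b$ by $b-\Pi b$ subtracts $\Pi b$ from every solver and leaves the $d_k$ unchanged.

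It is classical that $u_\lambda$ converges strongly to the projection of the data onto $\overline{\operatorname{dom}\Psi}$ as $\lambda\to0$, and to its projection onto $\operatorname{argmin}\Psi$ as $\lambda\to\infty$, see [2, Chapter 23]. For the data $f$ these limits are $f$ and $0$.

**Detail 3.** *Proof of Lemma 2.3.*

Whenever $m_k>m_{k-1}$ we have $a_k=m_k$. Hence $a_k(m_k-m_{k-1})\ge\frac12(m_k^2-m_{k-1}^2)$. Since $m_0a_0=m_0^2$, summation by parts gives

$$\sum_km_{k-1}(a_k-a_{k-1})=m_na_n-m_0^2-\sum_ka_k(m_k-m_{k-1})\le m_na_n-\tfrac12m_n^2\le(a_n)_+^2-\tfrac14m_n^2 .$$

The second claim follows from the convexity of $t_+^2$.

**Detail 4.** *The statements of Remark 1.5.* We take $\lambda_k=2^{-k}$.

1. On $V=\{2,3,\dots\}$ with counting measure let $\Psi(u)=\sum_q|u(q)|^q/q$. This is an even nonlinear Dirichlet form with $\Pi=0$. For the unit vector $b=e_q$ the solver is $te_q$, where $\lambda=(1-t)t^{1-q}$. Since $|d\log\lambda/dt|\ge q$, the increments of $t$ lie in $[0,1/q]$ and add up to $1$. Thus $\|S\|_p\le q^{-1/2}$, whereas $\|f\|_p=1$.

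2. Let $e_1,\dots,e_n$ be the first functions of the normalized real trigonometric system, and let $b$ lie in their span. Let $\Psi(u)=\frac12\sum_i\rho^i\langle u,e_i\rangle^2$, where $\rho$ is a power of $4$. As $\rho\to\infty$, the solver at $\lambda=\rho^{-i-1/2}$ tends to $\sum_{l\le i}\langle b,e_l\rangle e_l$. Choose signs which are constant between these parameters. Then Theorem 1.3 i) would make the trigonometric system unconditional in $L^p$, which is false for $p\ne2$.

3. Let $\mathbb E_0,\dots,\mathbb E_n=\mathrm{id}$ be the conditional expectations of a filtration on a finite probability space. Then $\Psi(u)=\frac12\sum_{i=1}^n\rho^i\|u-\mathbb E_{i-1}u\|_2^2$ is a classical Dirichlet form. Its generator acts on the range of $\mathbb E_i-\mathbb E_{i-1}$ as multiplication by $\rho+\dots+\rho^i$. So the solver at $\lambda=\rho^{-i-1/2}$ tends to $\mathbb E_ib$ as $\rho\to\infty$. Theorem 1.3 i) then yields the $L^p$ bound for $\sum_i\pm(\mathbb E_i-\mathbb E_{i-1})b$.
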